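# Lower Bounds for PAC-Bayes Meta-learning with Gaussian Priors on Shuffled Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes meta-learning usually learns a Gaussian prior over network weights and charges each new task a Kullback-Leibler (KL) term. It is unclear how far more tasks, tighter bounds or data-dependent priors can reduce this term. We answer the question for the shuffled pixels environment with $d$ Gaussian pixels and first-layer width $w$. For every labelling rule, every depth and every Gaussian prior, posteriors with average KL divergence $k$ improve on predicting from total brightness by at most $O(\sqrt{u\log(e/u)})$, where $u=w(k+1)/d\le1$. An example attains this order, including the logarithm. On the same example, constant accuracy costs $\Theta(d/w+\log d)$ nats with Gaussian priors, $\Theta(\sqrt{d/w}+\log d)$ with factorized log-concave priors, and $\Theta(\log d)$ with sparse priors. For narrow networks, the Gaussian family can therefore be exponentially worse than necessary, even with unlimited training tasks.

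## I. Introduction

Meta-learning uses earlier tasks to reduce the number of samples needed for a new one. In the PAC-Bayes approach, everything learned from those tasks is stored in a prior distribution. How much can such a prior store? If the meta-learner knew the task environment exactly, would adaptation become cheap?

Pentina and Lampert [1] give a PAC-Bayes bound for learning a prior, and Amit and Meir [2] train networks with Gaussian weights by minimizing a bound of this kind. Liu, Lu, Yan and Zhang [3] derive $\lambda$, quadratic and variational bounds, add a prior fitted by empirical risk minimization (ERM), and test a fully connected network on shuffled pixels. They observe that the KL term dominates their bounds, and suggest distribution-dependent priors as future work. Later results [4], [5] sharpen the bounds but retain the average KL divergence between task posteriors and the prior.

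Some limitations of PAC-Bayes theory are known. Livni and Moran [6] show that it cannot explain the learnability of thresholds, using a distribution chosen after the prior. Picard-Weibel et al. [7] relate the best bound to the mass that the prior gives to good predictors. Neither result determines what a Gaussian prior can achieve once it is tailored to the environment.

For fully connected networks, Ng [8], Li et al. [9] and Warmuth et al. [10], [11] derive sample complexity lower bounds from rotation invariance. A meta-learned mean or covariance destroys this invariance. The closest results for arbitrary initialization concern linear models. Saunshi et al. [12] treat linear regression, and [10] extends the rank argument of Warmuth and Vishwanathan [13] to linear networks with two layers.

We prove a lower bound that allows any Gaussian mean and covariance, any depth and any activation. As in [13], the proof rests on a subspace that is too small to serve all tasks. Random subspaces of weights are studied in [14], [15]. Here they are controlled through an inequality of Neeman [16]. The main contributions are as follows.

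- A lower bound on the transfer error is proved for all Gaussian priors, including distribution-dependent ones. It extends to priors refitted by gradient steps on the new task (Theorems 1 and 2).
- The three objectives of [3] are shown to need $\Omega(d/w)$ samples per task, regardless of the number of training tasks. This concerns their true error, so no tighter analysis can remove it (Theorem 3).
- The optimal KL term is determined up to constants for Gaussian, factorized log-concave and unrestricted priors (Theorem 4).
- A multiscale Gaussian prior is constructed that matches the lower bound for every KL budget above order $\log d$ (Theorem 5).

Section II gives the setting and the cited inequalities. Section III proves the lower bound, and Section IV extends it to data-dependent priors. Section V treats the training objectives. Section VI provides matching examples, and Section VII concludes.

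## II. Preliminaries: PAC-Bayes meta-learning

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a subspace $E$, we write $\Pi_E$ for the orthogonal projection onto $E$ and $\gamma_E$ for the standard Gaussian measure on $E$. Gaussian priors may be degenerate.

### A. The shuffled pixels environment

A *base task* is the law of a pair $(X,Y)\in\mathbb R^d\times\mathcal Y$, where $d\ge2$ and $\mathcal Y$ is finite. The environment $\tau$ draws a uniform permutation matrix $\sigma$ and presents the task $\mathcal D_\sigma$, which is the law of $(\sigma X,Y)$.

A network has weights $\theta=(W,\phi)$ with $W\in\mathbb R^{w\times d}$, and computes
$$h_\theta(x)=F(\phi,Wx).$$
Here $F$ is any Borel function. The loss takes values in $[0,1]$, and $er_\sigma(\theta)$ is the expected loss on $\mathcal D_\sigma$.

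As in [2], [3], a prior $P$ is drawn from a hyper-posterior $\mathcal Q$, independently of the new task. A base learner maps $P$ and $S\sim\mathcal D_\sigma^m$ to a posterior $Q(S,P)$. The *transfer error* and the *task complexity* are
$$er(\mathcal Q,\tau)=\mathbb E_{P,\sigma,S}\,\mathbb E_{\theta\sim Q(S,P)}\,er_\sigma(\theta),\qquad k(\mathcal Q,\tau)=\mathbb E_{P,\sigma,S}\,D(Q(S,P)\|P).$$

The total brightness $b=\langle\mathbf 1,X\rangle$ is unaffected by shuffling. Let $er_0$ be the infimum of the expected loss over predictors that see only $b$. Put $H=\mathbf 1^\perp$ and
$$J=\mathbb E_{b,Y}\,D\big(\mathrm{law}(\Pi_HX\mid b,Y)\,\|\,\gamma_H\big).$$
We assume $J<\infty$. Two cases are of interest.

- If $X\sim\mathcal N(0,I)$, then $J=I(Y;\Pi_HX\mid b)\le\log|\mathcal Y|$ for every labelling rule.
- If $X$ is a signal $X_0$ plus standard Gaussian noise independent of $(X_0,Y)$, then convexity gives $J\le\frac12\mathbb E\|X_0\|^2$.

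### B. Cited inequalities

We use Pinsker's inequality and the standard change-of-measure bounds
$$\mathbb E_QZ\le D(Q\|P)+\log\mathbb E_Pe^Z,\tag{1}$$
$$D(Q\|P)\ge Q(A)\log\frac1{P(A)}-\log2.\tag{2}$$

**Lemma 1** (Multidimensional noise stability [16]). *Let $Z_1,\dots,Z_M$ be jointly Gaussian vectors in $\mathbb R^N$, each standard, with $\mathbb EZ_iZ_j^\top=\rho_{ij}I$ and $\rho_{ij}\ge0$. If $A$ is a Borel set and $A'$ is a half-space of the same standard Gaussian measure, then*
$$\Pr(Z_i\in A\text{ for all }i)\le\Pr(Z_i\in A'\text{ for all }i).$$

**Lemma 2** (Entropic Brascamp-Lieb inequality [17], [18]). *Let $E_i$ be finitely many subspaces of $H$, and let $c_i>0$ satisfy $\sum_ic_i\Pi_{E_i}=\Pi_H$. Then every random vector $Z$ in $H$ satisfies*
$$\sum_ic_i\,D(\mathrm{law}(\Pi_{E_i}Z)\|\gamma_{E_i})\le D(\mathrm{law}(Z)\|\gamma_H).$$

**Lemma 3** (Borell's lemma [19]). *Let $Z$ have a log-concave law, and let $K$ be a symmetric convex set with $\Pr(Z\in K)\ge2/3$. Then $\Pr(Z\notin tK)\le2^{-t/2}$ for all $t\ge1$.*

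## III. PAC-Bayes meta-learning lower bounds

In this section, we first bound what a network can achieve when the rows of $W$ lie in a fixed subspace. We then extend the bound to arbitrary posteriors.

### A. Bounds for subspaces

For a subspace $V\subseteq\mathbb R^d$, put $E_\sigma=\sigma^{-1}\Pi_HV$, and define $a_\sigma(V)\ge0$ by
$$a_\sigma(V)^2=\tfrac12\,\mathbb E_{b,Y}\,D\big(\mathrm{law}(\Pi_{E_\sigma}X\mid b,Y)\,\|\,\gamma_{E_\sigma}\big).$$
This quantity is nondecreasing in $V$ by data processing. It is Borel in $V$ by lower semicontinuity of the KL divergence.

**Lemma 4** (Fixed subspace bound). *If the rows of $W$ lie in $V$, then $er_\sigma(W,\phi)\ge er_0-a_\sigma(V)$ for every $\phi$. Moreover,*
$$\mathbb E_\sigma\,a_\sigma(V)^2\le\frac{J\dim V}{2(d-1)}.$$

*Proof.* For $v\in V$,
$$\langle v,\sigma X\rangle=\langle v,\mathbf 1\rangle\,b/d+\langle\sigma^{-1}\Pi_Hv,X\rangle.$$
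The prediction is therefore a function of $b$ and $\Pi_{E_\sigma}X$. Replace $\Pi_{E_\sigma}X$ by an independent draw from $\gamma_{E_\sigma}$. By Pinsker's inequality, the expected loss changes by at most $a_\sigma(V)$. The new prediction is a randomized function of $b$, so its expected loss is at least $er_0$.

For the second claim, let $q=\dim\Pi_HV\le\dim V$. The case $q=0$ is trivial. The matrix $\mathbb E_\sigma\Pi_{E_\sigma}$ commutes with all permutations, annihilates $\mathbf 1$ and has trace $q$. Hence it equals $\frac q{d-1}\Pi_H$. Apply Lemma 2 conditionally on $(b,Y)$ and take the expectation. ∎

The next tool is a direct consequence of Lemma 1, and we claim no novelty for it.

**Lemma 5** (Hitting a set). *Let $P=\mathcal N(\mu,\Sigma)$, let $t\ge1$ be an integer, and let $A$ be a Borel set with $P(A)\ge e^{-t}$. If $G_1,\dots,G_{13t}$ are independent draws from $\mathcal N(0,\Sigma)$, then $\mu+\mathrm{span}(G_1,\dots,G_{13t})$ meets $A$ with probability greater than $1/2$.*

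*Proof.* Pulling $A$ back by an affine map, we may assume that $P$ is standard. We may also assume $P(A)<1$. Then $A^c$ has the same measure as a half-space $\{x_1\le z\}$ with $z\le\sqrt{2t}$.

Let $T$ be a countable dense subset of the unit vectors in $\mathbb R^{13t}$ with nonnegative entries. The vectors $\sum_lv_lG_l$, $v\in T$, are standard Gaussian and have nonnegative correlations. Apply Lemma 1 to $A^c$ and to finite subsets increasing to $T$. With $g$ standard Gaussian in $\mathbb R^{13t}$ and $g_+$ its positive part, the probability that all these vectors miss $A$ is at most
$$\Pr\big(\langle v,g\rangle\le\sqrt{2t}\ \text{ for all }v\in T\big)=\Pr\big(\|g_+\|^2\le2t\big).$$
Each coordinate satisfies $\mathbb E\exp(-\frac32(g_l)_+^2)=3/4$. By Markov's inequality, the last probability is at most $(e^3(3/4)^{13})^t<1/2$. ∎

### B. Extended bound for Gaussian priors

Define $\psi(u)=\sqrt{u\log(e/u)}$ for $0<u\le1$, with $\psi(0)=0$ and $\psi(u)=1$ for $u\ge1$. This function is nondecreasing and concave. The subspace $U$ in the next lemma is needed only in Section IV.

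**Lemma 6** (First-layer bound). *Let $P$ be a Gaussian law on $w\times d$ matrices, and let $U\subseteq\mathbb R^d$ be a subspace of dimension at most $r$. Put*
$$\Delta_\sigma(W)=\min\{1,\ a_\sigma(U+\mathrm{row}\,W)\}.$$
*If the laws $Q_\sigma$ satisfy $\mathbb E_\sigma D(Q_\sigma\|P)\le k$, then*
$$\mathbb E_\sigma\mathbb E_{W\sim Q_\sigma}\Delta_\sigma(W)\le23\,\psi\Big(J\,\frac{w(k+1)+r}{d-1}\Big).$$

*Proof.* Put $\kappa=k+1+r/w$, $\rho=Jw/(d-1)$ and $u=\rho\kappa$. The claim is trivial unless $0<u<1$. Let $t_i=2^i\lfloor\kappa\rfloor$ for $i\ge0$. Then $\kappa/2\le t_0\le\kappa$ and $t_0\ge r/w$.

**Step 1: tail bounds under the prior.** Let $\mu$ be the mean of $P$, and let $G_1,G_2,\dots$ be independent centered Gaussian matrices with the covariance of $P$. The subspaces
$$V_i=U+\mathrm{row}\,\mu+\sum_{l\le13t_i}\mathrm{row}\,G_l$$
increase with $i$, do not depend on $\sigma$, and have dimension at most $15wt_i$. Define
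$$\alpha_{\sigma,i}=\big(2\,\mathbb E_G\,a_\sigma(V_i)^2\big)^{1/2}.$$
These numbers are nondecreasing in $i$, and Lemma 4 gives
$$\mathbb E_\sigma\alpha_{\sigma,i}^2\le15\rho t_i.\tag{3}$$
We claim that, for every $\sigma$ and $i$,
$$P(\Delta_\sigma>\alpha_{\sigma,i})<e^{-t_i}.\tag{4}$$
Otherwise, by Lemma 5, with probability greater than $1/2$ some matrix with rows in $V_i$ has $\Delta_\sigma>\alpha_{\sigma,i}$. By monotonicity, $a_\sigma(V_i)>\alpha_{\sigma,i}$ with probability greater than $1/2$. This contradicts the definition of $\alpha_{\sigma,i}$.

**Step 2: change of measure.** The events $A_i=\{(\sigma,W):\Delta_\sigma(W)>\alpha_{\sigma,i}\}$ decrease with $i$. Let $p_i$ be the probability of $A_i$ when $\sigma$ is uniform and $W\sim Q_\sigma$. Put
$$L=\big\lceil\tfrac12\log_2(1/u)\big\rceil\le\log(e/u),\qquad Z=\sum_{i=0}^Lt_i\mathbf 1_{A_i}.$$
If $i\le L$ is the last index for which $A_i$ occurs, then $Z\le2t_i$. When $W\sim P$ is independent of $\sigma$, (4) therefore gives
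$$\mathbb Ee^{Z/4}\le1+\sum_{i\ge0}e^{-t_i/2}\le1+\sum_{i\ge0}e^{-2^{i-1}}<e.$$
Applying (1) to the two joint laws of $(\sigma,W)$ yields
$$\sum_{i=0}^Lt_ip_i\le4(k+1)\le4\kappa.\tag{5}$$

**Step 3: summing the scales.** Pointwise,
$$\Delta_\sigma\le\alpha_{\sigma,0}+\sum_{i<L}\alpha_{\sigma,i+1}\mathbf 1_{A_i}+\mathbf 1_{A_L}.$$
By (3), (5) and the Cauchy-Schwarz inequality, the expectation is at most
$$\sqrt{15u}+\sum_{i<L}\sqrt{30\rho t_ip_i}+\frac{4\kappa}{t_L}\le\sqrt{15u}+\sqrt{120Lu}+8\sqrt u\le23\,\psi(u).\qquad∎$$

**Theorem 1** (Meta-learning lower bound for Gaussian priors). *For every hyper-posterior $\mathcal Q$ supported on Gaussian priors, every base learner and every sample size,*
$$er(\mathcal Q,\tau)\ge er_0-23\,\psi\Big(\frac{Jw\,(k(\mathcal Q,\tau)+1)}{d-1}\Big).$$

The posteriors need not be Gaussian. The hyper-posterior may be computed from any number of training tasks, or from the environment itself. For bounded $J$, any fixed improvement over $er_0$ requires $k(\mathcal Q,\tau)+1=\Omega(d/w)$.

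*Proof.* Fix $P$. Let $Q_\sigma$ be the law of $W$ when $S\sim\mathcal D_\sigma^m$ and $\theta\sim Q(S,P)$. By convexity and data processing, its divergence from the first-layer marginal of $P$ is at most $\mathbb E_SD(Q(S,P)\|P)$. Lemma 4 gives $er_\sigma(\theta)\ge er_0-\Delta_\sigma(W)$ with $U=\{0\}$. Apply Lemma 6, then average over $P$ using the concavity of $\psi$. ∎

## IV. Lower bounds with data-dependent prior

The method of [3] fits the prior by ERM in two places. The fit in the training phase only affects $\mathcal Q$, so Theorem 1 already covers it. In the testing phase, the prior is refitted on a subset $R$ of the new sample, and can therefore depend on $\sigma$.

The gradient of the loss on $(x,y)$ with respect to $W$ has the form $vx^\top$. Gradient steps thus move each row of the first-layer mean within the span of the inputs, a fact also used in [10], [12], [13]. This remains true with mini-batches, momentum and sampled weights.

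Accordingly, call a Gaussian $P_R$ a *gradient refit* of $P$ if it has the same covariance and the first-layer means differ by a matrix whose rows lie in the span of the inputs in $R$. The means of the other layers may change arbitrarily.

**Theorem 2** (Lower bound with data-dependent prior). *Let $X\sim\mathcal N(0,I)$, and let $R$ consist of the first $r$ examples of the new task. Let $P_R$ be a gradient refit of a Gaussian prior $P\sim\mathcal Q$. Any posterior $Q$, computed from the whole sample, with $\mathbb E\,D(Q\|P_R)\le k$ has expected error at least*
$$er_0-23\,\psi\Big(\frac{w(k+1)+r}{d-1}\,\log|\mathcal Y|\Big).$$

*Proof.* The inputs in $R$ are standard Gaussian for every $\sigma$, so they are independent of $\sigma$. Condition on them and on $P$, and let $U$ be their span.

The law of $W\Pi_{U^\perp}$ is the same under $P_R$ as under $P$. It is a Gaussian law that depends on neither $\sigma$ nor the labels. Replacing $W$ by $W\Pi_{U^\perp}$ leaves $U+\mathrm{row}\,W$, and hence $\Delta_\sigma$, unchanged, and cannot increase a KL divergence. Apply Lemmas 4 and 6 to the projected laws as in Theorem 1. Finally, remove the conditioning by concavity and use $J\le\log|\mathcal Y|$. ∎

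Some restriction on the refit is necessary. In the example of Section VI, an ERM search over single pixels solves the task from $O(\log d)$ examples. Theorem 2 does not cover retraining the variances on $R$, or coordinate-wise optimizers such as Adam, which [3] uses in its experiments. Theorems 1 and 3 place no restriction on the optimizer.

## V. Practical meta-learning PAC-Bayes methods

Let $\hat e$ be the empirical error of $Q$ on $S$, and put $\varepsilon=(D(Q\|P)+c_0)/m$. Here $c_0\ge0$ collects the confidence term and the hyper-posterior divergence. For a given prior, the task-level objectives of [3] are, up to a positive factor in the first,
$$f_\lambda=\frac{\hat e+\varepsilon/\lambda}{1-\lambda/2},\qquad f_{\rm quad}=\Big(\sqrt{\hat e+\varepsilon/2}+\sqrt{\varepsilon/2}\Big)^2,\qquad f_{\rm varia}=\min\Big\{f_{\rm quad},\ \hat e+\sqrt{\varepsilon/2}\Big\},$$
with $0<\lambda<2$. We assume $c_0\le2m$, since otherwise all three exceed one for every $Q$.

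**Theorem 3** (Lower bound for the training objectives). *Suppose that, for one of these objectives, the base learner always returns a posterior whose value is at most that of $Q=P$. Then every hyper-posterior on Gaussian priors satisfies*
$$er(\mathcal Q,\tau)\ge er_0-23\,\psi\Big(\frac{9Jwm}{d-1}\Big).$$

*Proof.* By Theorem 1, it suffices to show that $D(Q\|P)\le8m$.

- For $f_\lambda$, comparison with $Q=P$ gives $D(Q\|P)\le\lambda m$.
- For $f_{\rm quad}$, the value at $Q$ is at least $2\varepsilon$, and the value at $P$ is at most $2+2c_0/m$. Hence $D(Q\|P)\le m$.
- For $f_{\rm varia}$, the value at $P$ is at most $2$. Hence $\min\{2\varepsilon,\sqrt{\varepsilon/2}\}\le2$, which gives $\varepsilon\le8$. ∎

The same proof, with another constant, covers every objective that keeps $D(Q\|P)=O(m)$.

## VI. Examples

### A. The single-pixel environment

Let $X\sim\mathcal N(0,I)$ and $Y=\mathrm{sign}(X_1)$, with predictions in $\{\pm1\}$ and the zero-one loss. A task is determined by the uniformly distributed position $j$ of the relevant pixel. We write $er_j$ for the error on that task.

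The best classifier based on $\Pi_Vx$ has error $\frac1\pi\arccos\|\Pi_Ve_j\|\ge\frac12(1-\|\Pi_Ve_j\|)$. In particular,
$$er_0\ge\frac12-\frac1{2\sqrt d},\qquad J\le\log2.\tag{6}$$

Throughout this section, $d$ is sufficiently large, $w\le d$ and $m\ge2\log_2d$. The lower bounds hold for every network. The constructions use one hidden layer:
$$h(x)=\mathrm{sign}\Big(\sum_{a=1}^w\mathrm{ReLU}(\langle W_a,x\rangle+\beta_a)-B\Big).\tag{7}$$

Each construction specifies a prior and one posterior $Q_j$ for each position. The base learner finds the pixels whose signs agree with all labels, selects the one $\hat\jmath$ with the largest absolute value in the first example, and returns $Q_{\hat\jmath}$. By symmetry, $\hat\jmath$ is uniform. Also, $\Pr(\hat\jmath\ne j)\le d2^{-m}\le1/d$. The task complexity is thus the average of $D(Q_j\|P)$, and the transfer error exceeds the average error of the $Q_j$ by at most $1/d$.

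The next lemma lets a posterior switch on one hidden unit at logarithmic cost.

**Lemma 7** (Selecting a unit). *Let $0<\zeta\le1/2$ and $\Lambda=7+4\log(w/\zeta)$. Give the rows of (7) independent symmetric priors $p_1,\dots,p_w$ with $\mathbb E\|W_a\|^2\le4$. There are a constant $B$ and independent Gaussian priors on the biases such that:*

1. *The prior has error $1/2$ on every task.*
2. *For every unit $a$ and every law $q$ on $\mathbb R^d$, some posterior has divergence at most $D(q\|p_a)+\Lambda$ and error on task $j$ at most*
$$\zeta+\frac1\pi\,\mathbb E_{v\sim q}\arccos\frac{v_j}{\sqrt{\|v\|^2+\zeta^2}}.\tag{8}$$

*Proof.* Put $B=\sqrt{8w/\zeta}$ and $z=\sqrt{2\log(2w/\zeta)}$. Give each bias the prior $\mathcal N(-(1+z)B,B^2)$. By symmetry of the rows, the prediction has the same law at $x$ and at $-x$. This proves the first claim.

For the posterior, draw $W_a\sim q$ and $\beta_a\sim\mathcal N(B,\zeta^2)$, and keep the other weights as in the prior. The bias contributes at most
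$$\log(B/\zeta)+(2+z)^2/2\le\log(B/\zeta)+4+z^2\le\Lambda$$
to the divergence.

Another unit $a'$ can be active only if $\langle W_{a'},x\rangle>B$ or $\beta_{a'}>-B$. This has probability at most $4/B^2+e^{-z^2/2}=\zeta/w$. If no other unit is active, the output is $\mathrm{sign}(\langle W_a,x\rangle+\beta_a-B)$. The error of this classifier is the second term of (8). ∎

In the constructions based on Lemma 7, directions of zero variance can be given the same small variance under the prior and the posterior. This preserves the divergence. It changes the error by arbitrarily little, because the argument of the sign in (7) is almost surely nonzero.

### B. Comparison of weight distributions

For a family of priors, let $k^*$ be the infimum of the task complexity over hyper-posteriors on that family and base learners with transfer error at most $1/4$.

**Theorem 4** (Optimal task complexity). *In the single-pixel environment, $k^*$ has the following orders, with absolute implied constants.*

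| Family of priors | $k^*$ |
|---|---|
| Gaussian, factorized or with any covariance | $\Theta(d/w+\log d)$ |
| Factorized log-concave | $\Theta(\sqrt{d/w}+\log d)$ |
| Arbitrary, factorized or not | $\Theta(\log d)$ |

*Proof.* **Step 1: constructions.** Divide the pixels into $w$ blocks of size at most $s=\lceil d/w\rceil$, and support row $a$ on block $a$. Take $\zeta=1/16$. For task $j$, select the unit whose block contains $j$. Use one of the following pairs of laws on that block.

- Gaussian: $p_a=\mathcal N(0,I/s)$ and $q=\mathcal N(e_j,\zeta^2I/s)$. Then $D(q\|p_a)\le s\log(1/\zeta)+s/2$.
- Laplace: $p_a$ has independent centered Laplace entries of scale $\zeta/\sqrt{2s}$, and $q$ is its translate by $e_j$. Then $D(q\|p_a)\le\sqrt{2s}/\zeta$.

In both cases, $\mathbb E_q\|v-e_j\|^2\le\zeta^2$. The angle between $(e_j,0)$ and $(v,\zeta)$ is at most $\pi$ times their distance. Hence (8) is at most $3\zeta$, and the transfer error is at most $3/16+1/d<1/4$.

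For the last family, give $W_1$ independent Bernoulli$(1/d)$ entries. Set $\beta_1=B=1$, and set all other rows and biases to zero. The point mass at $W_1=e_j$ has zero error and divergence
$$-\log\big(d^{-1}(1-1/d)^{d-1}\big)\le1+\log d.$$

**Step 2: lower bounds for arbitrary and Gaussian priors.** Let
$$\chi_j(\theta)=1-2\,er_j(\theta)=\mathbb E_x[h_\theta(x)\,\mathrm{sign}(x_j)],\qquad A=\{\chi_j(\theta)\ge1/4\}.$$
Compare two laws of $(P,j,\theta)$: the one produced by the learner, and the one in which $\theta\sim P$ independently of $j$. Their divergence is at most the task complexity $k$.

Under the first law, $\mathbb E\chi_j\ge1/2$, so $A$ has probability at least $1/3$. Bessel's inequality gives $\sum_j\chi_j(\theta)^2\le1$, so $A$ has probability at most $16/d$ under the second. By (2), $k\ge c\log d$ for every family. For Gaussian priors, Theorem 1 and (6) also give $k+1\ge cd/w$.

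**Step 3: lower bound for factorized log-concave priors.** By Step 2, we may assume that $d/w$ exceeds a large constant. We show that, for each such prior, at least $5d/6$ positions satisfy
$$P(\chi_j\ge1/4)\le2e^{-c\sqrt{d/w}}.\tag{9}$$
The event $A$, restricted to these positions, has probability at least $1/6$ under the learner. Then (2) gives $k\ge c\sqrt{d/w}$, as required.

The columns $W^1,\dots,W^d$ are independent and log-concave. Suppose that $W^j=Wz$ for some $z$ with $\|z\|\le1/5$. Then $e_j$ and $z$ have the same projection onto $\mathrm{row}\,W$, so $\chi_j\le1/5$. It therefore suffices to find such a $z$.

We use a leverage-score argument, as in [20]. Among any $\nu+1$ vectors in $\mathbb R^w$, all but at most $2w$ are combinations of the others with a coefficient vector of norm at most one. To see this, let $\Pi$ project onto the row space of the matrix with these columns. Since $\operatorname{tr}\Pi\le w$, at most $2w$ indices have $\Pi_{ii}>1/2$. For any other index, the kernel vector $(I-\Pi)e_i/(1-\Pi_{ii})$ has $i$th entry one, and its remaining entries have squared norm $\Pi_{ii}/(1-\Pi_{ii})\le1$.

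Take $\nu=288w$. Choose $T=\lfloor d/(12\nu)\rfloor$ disjoint groups $I_1,\dots,I_T$ of $\nu$ pixels uniformly at random, and let $O$ be the set of remaining pixels. Define the ellipsoids
$$K_g=\Big\{\sum_{i\in I_g}z_iW^i:\ \|z\|\le1\Big\}.$$
For a uniform $j\in O$, the position $j$ is uniform within $I_g\cup\{j\}$. We can therefore fix the groups so that the average of $P(W^j\notin K_g)$ over $j\in O$ and $g\le T$ is at most $2w/\nu=1/144$.

Call $g$ *good for $j$* if $P(W^j\in K_g\mid K_g)\ge2/3$. By Markov's inequality, the average probability of not being good is at most $1/48$. Applying Markov's inequality again, at least $\frac{11}{12}|O|\ge5d/6$ positions have an expected fraction of good groups of at least $3/4$.

Fix such a position $j$. Whether $g$ is good depends only on the columns in $I_g$, so these events are independent. By Hoeffding's inequality, the number $T'$ of good groups is at least $T/2$, except with probability $e^{-T/8}$.

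Condition on grouped columns for which $T'\ge T/2$. Let $N_g$ be the gauge of $K_g$, and put $N^2=\frac1{T'}\sum_{g\text{ good}}N_g^2$. Lemma 3 gives $\mathbb EN_g(W^j)^2\le C$ for each good group. Hence $N(W^j)\le\sqrt{3C}$ with probability at least $2/3$. The sublevel sets of $N$ are symmetric and convex, so a second application of Lemma 3 gives
$$\Pr\big(N(W^j)>\sqrt{T'}/5\big)\le e^{-c\sqrt T}.$$
Average the minimum-norm representations of $W^j$ over the good groups. They have disjoint supports, so the average $z$ satisfies $Wz=W^j$ and $\|z\|=N(W^j)/\sqrt{T'}$. This proves (9). ∎

The separation also holds for the true error of the method of [3]. With the Bernoulli prior, the minimum of $f_{\rm quad}$ is at most $2(1+\log d+c_0)/m$. For $c_0\ge\log(2\sqrt m/\delta)$, the quadratic bound [21] states that $f_{\rm quad}$ bounds the error of every posterior with probability at least $1-\delta$.

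For example, take $w=\lceil\sqrt d\rceil$, $m=\lceil d^{1/3}\rceil$, $\delta=1/d$ and $c_0=\log(2\sqrt m/\delta)$. Minimizing $f_{\rm quad}$ gives transfer error tending to $0$ with the Bernoulli prior. By Theorem 3, it gives transfer error at least $1/2-o(1)$ with every Gaussian prior on the same network.

### C. Sharpness of the Gaussian lower bound

The logarithm in $\psi$ comes from summing over scales in Lemma 6. We now show that a Gaussian prior can use all these scales at once.

**Theorem 5** (Optimal trade-off for Gaussian priors). *In the single-pixel environment, let $er^*(k)$ be the infimum of the transfer error over hyper-posteriors on Gaussian priors and base learners with task complexity at most $k$. For all $k\ge C\log d$,*
$$c\,\psi(wk/d)\le\tfrac12-er^*(k)\le C\,\psi(wk/d).$$

*Proof.* Put $s=d/w$ and $u=k/s$. The right inequality follows from Theorem 1 and (6), because $\psi(4u)\le4\psi(u)$ and $\psi(u)\ge d^{-1/2}$.

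For the left inequality, first suppose that $k\ge40\log d$ and $u\le u_0$, where $u_0$ is a small absolute constant. We use Lemma 7 with $\zeta=1/d$, so that $\Lambda\le k/2$.

**Step 1: the prior.** Put
$$L=\log(e/u),\qquad g_0=\lceil k\rceil,\qquad M=\Big\lfloor\sqrt{ks/(3L)}\Big\rfloor,\qquad\Gamma=\sum_{g_0<g\le M}\frac1g.$$
Comparison with an integral gives $\frac12\log\frac1{12uL}\le\Gamma\le L$. For small $u_0$, we therefore have
$$L/4\le\Gamma\le L,\qquad M\ge\tfrac12\sqrt{ks/(3L)}.\tag{10}$$

For each unit and each $g_0<g\le M$, reserve a group of $\nu_g=\lfloor M^2/g^2\rfloor$ pixels. All groups can be disjoint, since $\sum_g\nu_g\le M^2/g_0\le s$. For a given unit, let $y_g$ be the indicator vector of its group $g$, normalized to unit length. Its row has the prior
$$v=\sum_{g_0<g\le M}\xi_gy_g,\qquad\xi_g\sim\mathcal N(0,g^{-2})\ \text{ independently}.$$

**Step 2: the posteriors.** If $j$ belongs to no group, take $Q_j=P$. If $j$ lies in group $g$ of some unit, select that unit and change its coefficients to
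$$\xi_i\sim\mathcal N(0,g^{-2})\ \text{ for }i<g,\qquad\xi_g\sim\mathcal N(g^{-1/2},g^{-2}).$$
The coefficients with $i>g$ keep their prior laws. The row contributes at most
$$\sum_{i<g}\log(g/i)+g/2\le3g/2$$
to the divergence, because $g^g/g!\le e^g$. By (10), the task complexity is at most
$$\Lambda+\frac1s\sum_g\frac{3g\nu_g}2\le\frac k2+\frac{3M^2\Gamma}{2s}\le k.$$

**Step 3: the error.** For $j$ in group $g$, put $Z=\zeta^2+\sum_{i\ne g}\xi_i^2$. Since $g\le d$, we have $\mathbb EZ\le3/g$ under the posterior. By (8), the error is at most $\frac12+\zeta-\frac1\pi\mathbb E\varphi(\xi_g)$, where
$$\varphi(t)=\arcsin\frac t{\sqrt{\nu_g(t^2+Z)}}.$$

Condition on $Z$, and pair the values $\xi_g=g^{-1/2}\pm t$ for $t\ge0$. Since $\varphi$ is odd and increasing, the two values of $\varphi$ have a nonnegative sum. This sum is at least $\varphi(g^{-1/2})$ when $t\le g^{-1/2}$, which has probability at least $2/3$. Using $\arcsin x\ge x$ and Jensen's inequality,
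$$\mathbb E\varphi(\xi_g)\ge\frac13\,\mathbb E\frac1{\sqrt{\nu_g(1+gZ)}}\ge\frac1{6\sqrt{\nu_g}}.$$

Averaging over $j$, and using $\nu_g\ge M^2/(2g^2)$ and (10), yields
$$\frac12-er^*(k)\ge\frac1{6\pi s}\sum_g\sqrt{\nu_g}-\frac2d\ge\frac{M\Gamma}{6\sqrt2\,\pi s}-\frac2d\ge c\sqrt{uL}-\frac2d.$$
Since $1/d\le u\le u_0$, the last term is absorbed when $u_0$ is small.

**Step 4: larger budgets.** If $u>u_0$, it suffices to improve on $1/2$ by a constant. When $u_0s\ge40\log d$, use the construction above with the smaller budget $u_0s$. Otherwise $s=O(\log d)$, and Theorem 4 gives error at most $1/4$ with task complexity $O(\log d)$. This is within the budget when $C$ is large enough. ∎

## VII. Conclusions and future work

We have bounded how far PAC-Bayes meta-learning with Gaussian priors can be improved on shuffled pixels. With Gaussian inputs, a fixed gain over the brightness predictor requires a KL term of order $d/w$, even if the prior is chosen with full knowledge of the environment. The single-pixel example shows that the trade-off between error and KL divergence is sharp up to constants. On that example, Laplace weights reduce the term $d/w$ to its square root, and sparse weights remove it.

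These results describe the dependence on $d/w$. The constants are not optimized, and the bounds give no numerical restriction at the sizes $d=784$, $w=400$ used in [3].

Three questions remain open. The Gaussian construction of Theorem 4 pays a factor $\log(1/\zeta)$ to reach error of order $\zeta$, and we have not shown this factor to be necessary. The prior of Theorem 5 has correlated weights, and we do not know whether a factorized Gaussian prior attains the logarithm in $\psi$. Finally, our lower bound for log-concave priors uses independent columns, and it may or may not extend to all log-concave priors.

## References

[1] A. Pentina and C. H. Lampert, "A PAC-Bayesian bound for lifelong learning," ICML, 2014.

[2] R. Amit and R. Meir, "Meta-learning by adjusting priors based on extended PAC-Bayes theory," ICML, 2018.

[3] T. Liu, J. Lu, Z. Yan and G. Zhang, "PAC-Bayes bounds for meta-learning with data-dependent prior," arXiv:2102.03748, 2021.

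[4] J. Guan and Z. Lu, "Fast-rate PAC-Bayesian generalization bounds for meta-learning," ICML, 2022.

[5] H. Zakerinia and C. H. Lampert, "Fast rate bounds for multi-task and meta-learning with different sample sizes," NeurIPS, 2025.

[6] R. Livni and S. Moran, "A limitation of the PAC-Bayes framework," NeurIPS, 2020.

[7] A. Picard-Weibel, E. Clerico, R. Moscoviz and B. Guedj, "How good is PAC-Bayes at explaining generalisation?" arXiv:2503.08231, 2025.

[8] A. Y. Ng, "Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance," ICML, 2004.

[9] Z. Li, Y. Zhang and S. Arora, "Why are convolutional nets more sample-efficient than fully-connected nets?" ICLR, 2021.

[10] M. K. Warmuth, W. Kotłowski and E. Amid, "A case where a spindly two-layer linear network whips any neural network with a fully connected input layer," arXiv:2010.08625, 2020.

[11] M. K. Warmuth, W. Kotłowski, M. Jones and E. Amid, "Noise misleads rotation invariant algorithms on sparse targets," arXiv:2403.02697, 2024.

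[12] N. Saunshi, Y. Zhang, M. Khodak and S. Arora, "A sample complexity separation between non-convex and convex meta-learning," ICML, 2020.

[13] M. K. Warmuth and S. V. N. Vishwanathan, "Leaving the span," COLT, 2005.

[14] C. Li, H. Farkhoor, R. Liu and J. Yosinski, "Measuring the intrinsic dimension of objective landscapes," ICLR, 2018.

[15] B. W. Larsen, S. Fort, N. Becker and S. Ganguli, "How many degrees of freedom do we need to train deep networks: a loss landscape perspective," ICLR, 2022.

[16] J. Neeman, "A multidimensional version of noise stability," *Electronic Communications in Probability*, vol. 19, 2014.

[17] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities," *Geometric and Functional Analysis*, vol. 19, 2009.

[18] J. Lehec, "Representation formula for the entropy and functional inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 49, 2013.

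[19] C. Borell, "Convex measures on locally convex spaces," *Arkiv för Matematik*, vol. 12, 1974.

[20] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform sampling for matrix approximation," ITCS, 2015.

[21] M. Pérez-Ortiz, O. Rivasplata, J. Shawe-Taylor and C. Szepesvári, "Tighter risk certificates for neural networks," *Journal of Machine Learning Research*, vol. 22, 2021.
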